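\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=30mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}

\title{Optimal chemotherapy of a confined spheroid is asymptotically cyclic in a diffuse interface model of tumor growth}
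\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-term chemotherapy in the Cahn--Hilliard tumor model of Garcke, Lam and Rocca. The tumor is small and radially symmetric, lies in a three-dimensional ball, and is kept away from the boundary by a state constraint. The dose is spatially constant and can be made large enough to reverse the growth, and the interpolation function vanishes quadratically in the healthy phase. The problem is autonomous and its cost is quadratic. Nevertheless we prove that, as the interface width $\eps$ tends to zero, every global minimizer on a horizon $T\geq 1/\eps$ approaches a periodic on-off schedule in an averaged sense. We determine the dose, the treatment time of a cycle (of order $\log(1/\eps)$), the rest period (of order $\eps^{-3/5}$) and the minimal cost, all with explicit leading constants. A schedule that is exactly periodic after an initial treatment attains this cost to leading order. Its cost per unit time tends to zero with $\eps$, while that of any constant dose does not.
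\end{abstract}

\section{Introduction}
Phase field models describe a tumor and its host tissue by one order parameter, which usually obeys a Cahn--Hilliard equation with a mass source and is coupled to a nutrient, see for instance \cite{GLSS}. They have become a common setting for the optimization of therapies. Much is known about the existence of optimal controls and about the conditions they satisfy, but little about what an optimal therapy looks like.

In the clinic, cytotoxic drugs are given in short courses separated by long pauses. With this in mind, Garcke, Lam and Rocca \cite{GLR} introduced a control problem for the dose and for the duration of one course, and derived first order necessary conditions. The first of the further questions they raised concerns optimal controls that are periodic in time. In this work we show, for tumor spheroids with a thin interface, that periodicity need not be imposed. It emerges from the optimization, and the optimal schedule can be computed to leading order.

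Let $\Omega\subset\R^3$ be the unit ball, $\Gamma$ its boundary and $T>0$. With the usual scaling by an interface width $\eps>0$, the model of \cite{GLR} reads
\begin{subequations}\label{state}
\begin{alignat}{2}
\pd_t\varphi&=\Delta\mu+(\PP\sigma-\AA-\alpha u)h(\varphi)&&\quad\text{in }\Omega\times(0,T),\label{state:phi}\\
\mu&=\eps^{-1}\Psi'(\varphi)-\eps\Delta\varphi&&\quad\text{in }\Omega\times(0,T),\label{state:mu}\\
\pd_t\sigma&=\Delta\sigma-\CC\sigma h(\varphi)+\BB(\sigma_S-\sigma)&&\quad\text{in }\Omega\times(0,T),\\
\pd_\nu\varphi&=\pd_\nu\mu=\pd_\nu\sigma=0&&\quad\text{on }\Gamma\times(0,T),\\
\varphi(0)&=\varphi_0,\quad\sigma(0)=\sigma_0&&\quad\text{in }\Omega.
\end{alignat}
\end{subequations}
The wells $\varphi=1$ and $\varphi=-1$ of $\Psi(s)=\frac14(1-s^2)^2$ stand for tumor and healthy tissue, $\mu$ is the chemical potential, and $\sigma$ is a nutrient whose level in the vasculature is $\sigma_S$. The constants $\PP,\AA,\CC,\BB,\alpha$ are the rates of proliferation, apoptosis, consumption, supply and killing by the drug. The function $h$ interpolates between $h(-1)=0$ and $h(1)=1$. The control is a dose $u=u(t)\in[0,1]$ depending on time only, which is the case singled out as realistic in \cite{GLR}. We write
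\[
g:=\PP\sigma_S-\AA
\]
for the net growth rate of a well nourished tumor, and we suppose that $0<g<\alpha$.

For $\beta_Q,\beta_u>0$ we take the running cost of \cite{GLR}, with healthy tissue as the target,
\begin{equation}\label{cost}
J_T(u)=\frac{\beta_Q}{2}\int_0^T\!\!\int_\Omega\abs{\varphi+1}^2\dd x\dd t+\frac{\beta_u}{2}\int_0^T\!\!\int_\Omega\abs{u}^2\dd x\dd t .
\end{equation}
We fix $\rho\in(0,1)$ and call a measurable dose \emph{admissible} on $[0,T]$ if
\begin{equation}\label{confined}
\varphi(x,t)\leq-\tfrac34\quad\text{for }\rho\leq\abs{x}\leq1,\ 0\leq t\leq T.
\end{equation}
The control problem is
\begin{equation}\tag{P}\label{P}
\text{minimize }J_T(u)\text{ over all doses that are admissible on }[0,T].
\end{equation}
Three comments are in order.
\begin{enumerate}
\item The horizon $T$ is long and covers the whole therapy. No cycle length is prescribed, and \eqref{cost} has no sparsity term that would favor pauses.
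\item Condition \eqref{confined} forbids the tumor to invade the edge of the host tissue. The protected shell may be as thin as one likes.
\item In \cite{GLR} the function $h$ is nonnegative and of class $C^2$, so that $h'(-1)=0$. We treat the nondegenerate case $\kappa:=\frac12h''(-1)>0$.
\end{enumerate}

We solve \eqref{P} to leading order as $\eps\to0$, for small radially symmetric initial tumors and $T\geq1/\eps$. Up to errors that vanish on average, every minimizer gives the dose $u_*$ for a time $\tau_\eps$, pauses for a time $L_\eps$, and repeats, where
\begin{equation}\label{schedule}
u_*=\min\Big\{1,\frac{2g}{\alpha}\Big\},\qquad
\tau_\eps=\frac{3\log(1/\eps)}{10(\alpha u_*-g)},\qquad
L_\eps=\frac{\pi}{5\sin(\pi/5)}\,\frac{1}{g\,\kappa^{4/5}}\Big(\frac{2}{\gamma\eps}\Big)^{3/5}
\end{equation}
and $\gamma=\int_{-1}^1\sqrt{2\Psi}=\frac{2\sqrt2}{3}$ is the surface tension. The minimal cost per unit time is asymptotic to
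\begin{equation}\label{value}
\VV_\eps:=\frac{\beta_u\abs{\Omega}}{2}\,\frac{u_*^2\,\tau_\eps}{L_\eps},
\end{equation}
which is of order $\eps^{3/5}\log(1/\eps)$. In contrast, no admissible dose eliminates the tumor cells in finite time, and the long-run cost of a constant dose is bounded below independently of $\eps$.

Let us explain the mechanism formally. Let $m$ and $H$ be the mean values of $1+\varphi$ and $h(\varphi)$. They measure the tumor burden and the part of it that proliferates and responds to the drug. For a small tumor, $m'\approx(g-\alpha u)H$. If $H$ were a function of $m$, keeping $m$ small would require the mean dose $g/\alpha$, and by convexity a constant dose would be best. However, by the Gibbs--Thomson law a spheroid of radius $R$ is surrounded by dispersed tumor cells at the level $1+\varphi\approx b=\gamma\eps/(2R)$. Hence
\[
m\approx b+2R^3,\qquad H\approx\kappa b^2+R^3 .
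\]
For $m\gg\eps^{3/4}$ there are two possible radii. The larger one gives a condensed tumor with $H\approx m/2$. The smaller one gives a critical nucleus, for which $H$ is close to the much smaller number
\begin{equation}\label{H0}
H_0(m):=\kappa m^2+\Big(\frac{\gamma\eps}{2m}\Big)^3 .
\end{equation}
The two branches meet at $m\sim\eps^{3/4}$. The optimal therapy shrinks the tumor quickly along the first branch and lets it regrow slowly along the second. Regrowth takes the time $\int_0^\infty(gH_0)^{-1}\dd m=L_\eps$, nearly all of it at $m\sim\eps^{3/5}$. Then the tumor condenses, and bringing $m$ back from $\eps^{3/5}$ to $\eps^{3/4}$ takes the time $\tau_\eps$.

There are two difficulties in turning this into a proof. First, a lower bound for the cost has to cover all measurable doses over arbitrarily long times, including the fast jumps between the branches, for an equation without a comparison principle. We obtain it from a Pohozaev inequality, a classification of the states with bounded dissipation, and an estimate for the measure of the remaining times. Second, one expects the critical nucleus to be strongly unstable, so that we cannot rely on error estimates to follow it. We use a shooting argument in which a single parameter, the length of the very first treatment, takes care of infinitely many cycles.

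Optimality conditions for related tumor models are derived in \cite{CGRS,CRS,EK}, and with a free treatment time in \cite{CRW,Signori}. In \cite{GLS,ST} a nonsmooth term in the cost is used to make optimal controls vanish on part of the time interval. For the long time dynamics we refer to \cite{CRW,MRS}, and for a free boundary model with prescribed periodic coefficients to \cite{Zhao}. We know of no earlier determination of the long-horizon minimizers for a model of this kind. Dosing schedules for ODE models are studied in \cite{Gunnarsson,SL}, and the idea of containing a tumor by means of treatment pauses is the basis of adaptive therapy \cite{Gatenby}. That cycles can outperform steady states is a classical theme of optimal periodic control \cite{Colonius}; see \cite{TZ} for the related turnpike theory.

The static picture used above is known. The critical nucleus goes back to Cahn and Hilliard \cite{CH}, and the competition between a droplet and a supersaturated background at the scale $m\sim\eps^{3/4}$ is analyzed in \cite{BGLN,BCK,CCELM,GW}. Our classification of radial states is in the spirit of \cite{Niethammer,Stoth}. Trajectories that pass a fold and then follow a repelling branch are the canards of \cite{BCDD}.

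The following questions remain open.
\begin{enumerate}
\item Can radial symmetry be dropped?
\item What is the minimal cost without \eqref{confined}? Our upper bound remains valid, but the lower bound uses this constraint.
\item Can the optimal cycle be realized robustly by a feedback law?
\end{enumerate}

\paragraph{Plan of the paper.} Section \ref{sec:main} contains the assumptions and the theorems. Estimates valid for all admissible doses are derived in Section \ref{sec:state}, and the two branches are analyzed in Section \ref{sec:hyst}. The periodic dose is constructed in Section \ref{sec:upper}. In Section \ref{sec:lower} we prove the matching lower bound and identify the minimizers.

\section{General assumptions and main results}\label{sec:main}

\paragraph{Notation.} We write $\av{f}$ for the mean value of $f$ over $\Omega$, $\norm{f}:=\av{f^2}^{1/2}$, $r:=\abs{x}$ and $\ell:=\log(1/\eps)$. A subscript $r$ denotes the radial derivative. We set
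\[
v:=1+\varphi,\qquad W(v):=\Psi(v-1)=\tfrac14v^2(2-v)^2,
\]
and use the following functions of time:
\begin{gather*}
m:=\av{v},\qquad H:=\av{h(\varphi)},\qquad\lambda:=\av{\mu},\qquad D:=\norm{\nabla\mu}^2,\qquad Y:=\norm{\nabla v}^2,\\
E:=\av{\eps^{-1}W(v)+\tfrac\eps2\abs{\nabla v}^2},\qquad F:=\eps E.
\end{gather*}
Throughout, $\eps$ is sufficiently small. Positive constants $c,C$ do not depend on $\eps$, $T$, $t$ or the dose, and $o(1)$ denotes a quantity tending to zero as $\eps\to0$, uniformly in $T$, $t$ and the dose.

\begin{assump}\label{ass}\
\begin{itemize}
\item[$(\mathrm{A1})$] The constants $\PP,\AA,\CC\geq0$, $\BB,\alpha,\beta_Q,\beta_u>0$, $\sigma_S\in(0,1]$ and $\rho\in(0,1)$ are independent of $\eps$, and $0<g<\alpha$.
\item[$(\mathrm{A2})$] The function $h:\R\to[0,1]$ is independent of $\eps$, Lipschitz continuous and of class $C^2$, with $h(-1)=0$, $h(1)=1$, $h>0$ on $(-1,1]$ and $\kappa=\frac12h''(-1)>0$.
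\item[$(\mathrm{A3})$] The initial data $\varphi_0\in H^3(\Omega)$ and $\sigma_0\in H^1(\Omega)$ are radially symmetric and may depend on $\eps$. They satisfy $\pd_\nu\varphi_0=0$, $0\leq\sigma_0\leq\sigma_S$ and
\[
m_{\rm in}\leq m(0)\leq\delta,\qquad E(0)\leq\delta .
\]
Here $\delta>0$ is a small number depending only on the data in $(\mathrm{A1})$ and $(\mathrm{A2})$, which is fixed in Lemma \ref{lem:initial}, and $m_{\rm in}\in(0,\delta]$ is arbitrary but independent of $\eps$.
\end{itemize}
\end{assump}

An example for (A2) is $h(s)=\frac12(1+\sin\frac{\pi s}2)$. An example for (A3) is the profile $\tanh((R_0-r)/(\sqrt2\eps))$, made constant near $r=0$ and $r=1$, for any sufficiently small fixed $R_0>0$.

\paragraph{Useful preliminaries.} We use the following facts from \cite[Theorem 2.1]{GLR}, for fixed $\eps$ and $T$. For each measurable dose with values in $[0,1]$, admissible or not, \eqref{state} has a unique solution with
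\begin{gather*}
\varphi\in L^\infty(0,T;H^2)\cap L^2(0,T;H^3)\cap H^1(0,T;L^2)\cap C^0(\overline\Omega\times[0,T]),\qquad\mu\in L^2(0,T;H^2),\\
\sigma\in L^2(0,T;H^2)\cap H^1(0,T;L^2),\qquad0\leq\sigma\leq1 .
\end{gather*}
These norms are bounded independently of the dose, and $u\mapsto\varphi$ is Lipschitz continuous from $L^2(0,T)$ to $C^0([0,T];L^2)$. By uniqueness the solution is radially symmetric. The functions $m$, $E$ and $Y$ are absolutely continuous. We define $\mu(t)$ for every $t$ by \eqref{state:mu}, with $D(t)=\infty$ if $\mu(t)\notin H^1$.

For $z\in H^3(\Omega)$ with $\av{z}=0$ and $\pd_\nu z=0$, the inequalities of Agmon and Gagliardo--Nirenberg and an integration by parts give
\begin{equation}\label{interp}
\norm{z}_{L^\infty}^2\leq C\norm{\nabla z}\norm{\Delta z},\quad
\norm{\nabla z}_{L^4}^2\leq C\norm{z}_{L^\infty}\norm{\Delta z},\quad
\norm{\Delta z}^2\leq\norm{\nabla z}\norm{\nabla\Delta z}.
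\end{equation}

Our first result says that a therapy which ends, or settles at a constant dose, is expensive in the long run.

\begin{thm}[Cost of steady dosing]\label{thm:steady}
Under Assumption \ref{ass}, for small $\eps$, let $u$ be admissible on $[0,\infty)$. Then $m(t)>0$ for all $t$. If $u(t)$ has a limit as $t\to\infty$, then $\liminf_{T\to\infty}J_T(u)/T\geq c$, with $c>0$ independent of $\eps$ and $u$.
\end{thm}

Cyclic dosing does better by an unbounded factor. Recall the definitions \eqref{schedule} and \eqref{value}.

\begin{thm}[A periodic dose]\label{thm:periodic}
Under Assumption \ref{ass}, for small $\eps$ there are times
\[
0<\theta\leq C\ell,\qquad\tau=(1+o(1))\tau_\eps,\qquad L=(1+o(1))L_\eps
\]
with the following property. Let $u=u_*$ on $[0,\theta]$, and afterwards let $u$ repeat forever the cycle consisting of $u=u_*$ for a time $\tau$ and $u=0$ for a time $L$. Then $u$ is admissible on $[0,\infty)$, and $J_T(u)\leq(1+o(1))\VV_\eps T$ for all $T\geq1/\eps$.
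\end{thm}

No admissible dose improves on this to leading order.

\begin{thm}[Minimal cost]\label{thm:value}
Under Assumption \ref{ass}, for small $\eps$ problem \eqref{P} has a minimizer, and uniformly for $T\geq1/\eps$,
\[
\min J_T=(1+o(1))\,\VV_\eps T\quad\text{as }\eps\to0.
\]
\end{thm}

Finally, the schedule \eqref{schedule} is the only way to attain this cost.

\begin{thm}[Optimal doses are cyclic]\label{thm:cyclic}
Under Assumption \ref{ass}, let $T=T_\eps\geq1/\eps$, and let $u=u_\eps$ be admissible on $[0,T]$ with $J_T(u)\leq(1+o(1))\VV_\eps T$. In particular, $u$ may be any minimizer of \eqref{P}. Then there are $N=(1+o(1))T/L_\eps$ disjoint intervals $I_j\subset[0,T]$, with right endpoints $e_1<\dots<e_N$, such that, with $e_0:=0$ and $I:=\bigcup_jI_j$,
\[
\frac1N\sum_{j=1}^N\left(\abs{\frac{\abs{I_j}}{\tau_\eps}-1}+\abs{\frac{e_j-e_{j-1}}{L_\eps}-1}\right)\to0,\qquad
\frac{1}{N\tau_\eps}\int_0^T\abs{u-u_*\chi_I}^2\dd t\to0
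\]
as $\eps\to0$.
\end{thm}

\begin{remark}
We do not claim that minimizers are exactly periodic, that the state in Theorem \ref{thm:periodic} is periodic, or that the construction is stable under perturbations of $\theta$. The cycles occur at tumor burdens that vanish with $\eps$. They are therefore a feature of the diffuse interface model, and \eqref{schedule} is not meant as a clinical recommendation.
\end{remark}

\section{Results on the state equations}\label{sec:state}
In this section and the next, $T>0$ is arbitrary and $u$ is admissible on $[0,T]$.

\subsection{Basic relations}
The potential satisfies
\begin{equation}\label{convex}
W''\geq\tfrac12\ \text{ on }(-\infty,\tfrac14]\cup[\tfrac74,\infty),\qquad sW'(s)\geq W(s)\geq\tfrac12s^2\ \text{ for }s\leq\tfrac14 .
\end{equation}
Write $h=h(v-1)$ and $W=W(v)$. We have $v^2\leq2v+2\sqrt W$ and $\abs{W'}=2\abs{v-1}\sqrt W$, and (A2) gives
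\begin{equation}\label{pointwise}
h\leq Cv^2,\qquad v^2\leq C(h+W),\qquad v\leq C(\sqrt h+W),\qquad\abs{v-2h}\leq C\sqrt W
\end{equation}
for all $v\in\R$. Taking mean values, we obtain
\begin{equation}\label{means}
\begin{gathered}
H\leq C\norm{v}^2\leq C(\abs{m}+\sqrt F),\qquad\eps\abs{\lambda}\leq C(F^{1/2}+F^{3/4}),\\
m\leq C(\sqrt H+F),\qquad\abs{m-2H}\leq C\sqrt F.
\end{gathered}
\end{equation}
The nutrient deficit solves
\begin{equation}\label{deficit}
(\pd_t-\Delta+\BB)(\sigma_S-\sigma)=\CC\sigma h(\varphi),
\end{equation}
so it is nonnegative. Integrating \eqref{state:phi} thus yields
\begin{equation}\label{mass}
m'=(g-\alpha u-\omega)H\quad\text{with}\quad0\leq\omega\leq\PP\norm{\sigma_S-\sigma}_{L^\infty}\leq\PP .
\end{equation}
Testing \eqref{state:phi} with $\mu=\lambda+(\mu-\lambda)$, and using the Poincar\'e inequality and $h^2\leq h$, gives
\begin{equation}\label{energy}
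E'+\tfrac12D\leq\lambda m'+CH .
\end{equation}

\subsection{The burden controls the energy}

\begin{lemma}\label{lem:poho}
Whenever $D<\infty$, it holds that
\begin{equation}\label{poho}
E\leq6\av{\mu v}+2\av{r\abs{v}\abs{\mu_r}}\leq6\lambda m+C\norm{v}\sqrt D .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta(r)$ be smooth and nonincreasing, equal to $1$ on $[0,\rho]$ and to $0$ near $r=1$. Set $\xi:=3-\operatorname{div}(\zeta x)=3(1-\zeta)-r\zeta_r\geq0$. Multiplying \eqref{state:mu} by $\zeta rv_r$ and integrating by parts leads to
\begin{equation}\label{poho:id}
\av{(3-\xi)\eps^{-1}W+\tfrac\eps2(\zeta-r\zeta_r)v_r^2}+\av{\xi\mu v}=3\av{\mu v}+\av{\zeta rv\mu_r}.
\end{equation}
By \eqref{confined} we have $v\leq\frac14$ on the support of $\xi$. Hence \eqref{convex} gives
\[
\av{\xi\mu v}=\av{\xi(\eps^{-1}vW'+\eps v_r^2)}-\tfrac\eps2\av{v^2\Delta\xi}\geq\av{\xi(\eps^{-1}W+\eps v_r^2)}-C\eps^2E .
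\]
As $\zeta-r\zeta_r+2\xi\geq1$, the left-hand side of \eqref{poho:id} is at least $E/2$. The second inequality in \eqref{poho} follows from the Poincar\'e inequality.
\end{proof}

\begin{lemma}\label{lem:bound}
At all times at which $\abs{m}\leq1$, it holds that
\begin{equation}\label{bound}
\sqrt F+\eps\abs{\lambda}+H+\norm{v}^2\leq C(\abs{m}+\eps).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z:=m^2+m^4+K\eps^2$ with a large constant $K$, and consider a time at which $F\geq KZ$. Then
\[
\abs{m}\leq\min\{(F/K)^{1/2},(F/K)^{1/4}\},\qquad\eps\leq\sqrt F/K,
\]
and \eqref{means} gives $\norm{v}^2\leq C\sqrt F$, $H\leq C\min\{1,\sqrt F\}$ and $\eps\abs{\lambda m}\leq CK^{-1/4}F$. For large $K$, \eqref{poho} therefore implies $F\leq C\eps F^{1/4}\sqrt D$, so that $\eps D\geq cF^{3/2}/\eps\geq cKF$. From \eqref{energy} and \eqref{mass} we obtain
\[
F'\leq-\tfrac\eps2D+C(F^{1/2}+F^{3/4})H\leq(C-cK)F,\qquad K\abs{Z'}\leq CK(\abs{m}+\abs{m}^3)H\leq C\sqrt KF .
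\]
For $K$ large this shows $(F-KZ)'\leq0$ almost everywhere on $\{F\geq KZ\}$. Initially $F\leq\eps\delta\leq KZ$. Hence $F\leq KZ$ at all times, and \eqref{bound} follows from \eqref{means}.
\end{proof}

\subsection{Dispersed states}
We say that the tumor is \emph{dispersed} at time $t$ if $m>0$ and $Y\leq\min\{m^2,\eps^{3/2}\}$.

\begin{lemma}\label{lem:disp}
If the tumor is dispersed at time $t_0$, then it is dispersed on $[t_0,T]$, and $H+F\leq Cm^2$ there.
\end{lemma}

\begin{proof}
We work on the maximal interval starting at $t_0$ on which $m>0$ and $Y\leq2\min\{m^2,\eps^{3/2}\}$. Let $z:=v-m$. By \eqref{confined} and the Poincar\'e inequality, $m\leq\frac14+C\sqrt Y\leq\frac13$, and so $W''(m)\geq\frac13$. The embedding $H^1\subset L^4$ gives $H+F\leq Cm^2$. In particular $\abs{m'}\leq Cm^2$, and $m$ cannot reach zero.

Write $W'(v)=W'(m)+W''(m)z+p(z)$ with $p(z)=3(m-1)z^2+z^3$. By \eqref{interp},
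\begin{align*}
\norm{\Delta p(z)}\norm{\Delta z}&\leq C(\norm{z}_{L^\infty}+\norm{z}_{L^\infty}^2)\norm{\Delta z}^2\leq\big(\tfrac1{12}+C\norm{z}_{L^\infty}^4\big)\norm{\Delta z}^2\\
&\leq\tfrac1{12}\norm{\Delta z}^2+CY^2\norm{\nabla\Delta z}^2 .
\end{align*}
Testing \eqref{state:phi} with $-\Delta z$ therefore gives
\[
\tfrac12Y'+\tfrac1{4\eps}\norm{\Delta z}^2+\big(\eps-C\eps^{-1}Y^2\big)\norm{\nabla\Delta z}^2\leq C\sqrt H\norm{\Delta z}.
\]
The bracket is positive and $Y\leq C\norm{\Delta z}^2$, so $Y'\leq-cY/\eps+C\eps m^2$. It follows that each of $Y-\eps^{3/2}$ and $Y-m^2$ has a negative derivative wherever it is nonnegative. Both functions thus stay nonpositive, and the maximal interval is $[t_0,T]$.
\end{proof}

\section{Condensed tumors and critical nuclei}\label{sec:hyst}
A time $t$ is called \emph{regular} if $D(t)\leq1$. We use the two thresholds
\[
m_*:=\eps^{3/4}\ell^{1/5},\qquad m^*:=\eps^{11/20},
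\]
which satisfy $\eps^{3/4}\ll m_*\ll\eps^{3/5}\ll m^*\ll\eps^{1/2}$.

\subsection{The state at a regular time}

\begin{lemma}\label{lem:static}
Consider a regular time at which $\eps^{4/5}\leq m\leq\eps^{1/4}$ and $\max v>\frac14$. Then there are $R,b>0$ such that
\begin{equation}\label{static}
\begin{gathered}
2bR=(1+o(1))\gamma\eps,\qquad m=(1+o(1))(b+2R^3),\qquad H=(1+o(1))(\kappa b^2+R^3),\\
(1-o(1))b^2\leq F\leq Cbm .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to argue along an arbitrary sequence of such states with $\eps\to0$. Let $R:=\sup\{r:v(r)>\frac14\}\in(0,\rho]$ and $f:=\mu-\lambda$. By \eqref{bound}, $\eps\lambda\to0$ and $\norm{v}\to0$. Let $b$ and $b_+$ be the solutions of $W'=\eps\lambda$ close to $0$ and to $2$. As $f$ is radial, $\av{f}=0$ and $D\leq1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{f}
\abs{f(r)}+\int_r^1\abs{f_r}\dd s\leq Cr^{-1/2}.
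\end{equation}

\paragraph{Boundedness.} Let $q$ solve $q-\eps^2\Delta q=\eps f$ with $\pd_\nu q=0$. Testing with $-\Delta q$ yields $\norm{\nabla q}\leq\eps$ and $\norm{\Delta q}\leq1$, so that $\norm{q}_{L^\infty}\leq C\sqrt\eps$ by \eqref{interp}. Moreover,
\begin{equation}\label{vq}
-\eps^2\Delta(v-q)+W'(v)=\eps\lambda+q=o(1)\quad\text{uniformly in }\Omega .
\end{equation}
Evaluating this at the extremal points of $v-q$, we find $-o(1)\leq v\leq2+o(1)$.

\paragraph{The interface.} We claim that $R/\eps\to\infty$. Otherwise $R/\eps\to y_0$ along a subsequence, and by \eqref{vq} we may assume that $v(\eps y)$ converges locally uniformly to a radial solution $w\geq0$ of $\Delta w=W'(w)$ in $\R^3$, with $w(y_0)=\frac14$ and $w\leq\frac14$ for $\abs{y}\geq y_0$. We have $\liminf_{\abs{y}\to\infty}w=0$, since otherwise $\Delta w\geq c$ outside a ball and $w$ would be unbounded. The function $\frac12w_r^2-W(w)$ has the radial derivative $-2w_r^2/\abs{y}$, is nonpositive at the origin, and has a nonnegative upper limit at infinity. So $w$ is constant, which is a contradiction.

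By \eqref{state:mu} and \eqref{f}, the functions $y\mapsto v(R+\eps y)$ are now precompact in $C^1_{\rm loc}(\R)$. Any limit solves $w''=W'(w)$ with $w(0)=\frac14$ and $0\leq w\leq\frac14$ on $[0,\infty)$. There it is convex and bounded, so it decreases to $0$. Hence the limit is the heteroclinic solution of $w'=-\sqrt{2W(w)}$, for which $\int_\R(w')^2=\gamma$. Fix $K$ with $w(-K)>\frac74$.

\paragraph{The exterior.} On $[R,1]$ the function $z=v-b$ solves $\eps^2\Delta z=a(r)z-\eps f$, with $\frac12\leq a\leq C$ by \eqref{convex}. We compare $\pm z$ with the supersolution
\[
C\eps R^{-1/2}+C\cosh\Big(\frac{1-r}{2\eps}\Big)\Big/\cosh\Big(\frac{1-R}{2\eps}\Big),
\]
and then estimate $z_r$ from the equation on intervals of length $\eps$. This gives
\begin{equation}\label{outer}
\abs{v-b}+\eps\abs{v_r}\leq C\big(e^{-c(r-R)/\eps}+\eps R^{-1/2}\big)\quad\text{on }[R,1].
\end{equation}

\paragraph{The interior.} Set $V(s):=W(s)-W(b)-\eps\lambda(s-b)$ and
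\[
P:=\tfrac\eps2v_r^2-\eps^{-1}V(v)+f\,(v-b),\qquad\text{so that}\qquad P_r=-\frac{2\eps}{r}v_r^2+f_r\,(v-b).
\]
By \eqref{outer}, $P(1)=O(\eps/R)$. Fix $\vartheta\in(0,\frac14]$. From \eqref{f} and the Cauchy--Schwarz inequality,
\[
R\int_{\vartheta R/2}^1\abs{f_r}\abs{v-b}\dd r\leq C_\vartheta\min\{R^{1/2},R^{-1}\norm{v-b}\}\leq C_\vartheta\norm{v-b}^{1/3}\to0 .
\]
Consequently,
\begin{equation}\label{Pr}
P(r)=\int_r^1\frac{2\eps v_r^2}{s}\dd s+o(1/R)\quad\text{uniformly for }r\geq\vartheta R/2 .
\end{equation}
The contribution of $[R-K\eps,R]$ shows that $P\geq c/R$ on $[\vartheta R/2,R-K\eps]$. At points of this interval where $v\leq\frac74$, we have $V(v)\geq c(v-b)^2$, and $\abs{f(v-b)}\leq V(v)/(2\eps)+C_\vartheta\eps/R$. At such points, therefore,
\begin{equation}\label{steep}
\eps^2v_r^2\geq c\big(\eps/R+(v-b)^2\big).
\end{equation}
Suppose that $v=\frac74$ somewhere in $[\vartheta R,R-K\eps]$, and let $r_1$ be the largest such point. Then $v_r(r_1)\geq0$, and \eqref{steep} forces $v_r>0$ and $v\leq\frac74$ on all of $[\vartheta R/2,r_1]$. Integrating \eqref{steep}, we obtain
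\[
\frac{c\,\vartheta R}{\eps}\leq\int_{-1}^2\frac{\dd s}{\sqrt{\eps/R+(s-b)^2}}\leq C\log\frac R\eps,
\]
which contradicts $R/\eps\to\infty$. Hence $v>\frac74$ on $[\vartheta R,R-K\eps]$. In particular $R^3\leq C\norm{v}^2\to0$.

We can now repeat the comparison argument for $v-b_+$ on this interval, with the barriers $e^{\pm r/(2\eps)}$. It yields
\begin{equation}\label{inner}
\abs{v-b_+}+\eps\abs{v_r}\leq C_\vartheta\big(e^{-c(R-r)/\eps}+e^{-c(r-\vartheta R)/\eps}+\eps R^{-1/2}\big)\quad\text{on }[\vartheta R,R].
\end{equation}

\paragraph{The Gibbs--Thomson relation.} Take $\vartheta=\frac14$ and evaluate \eqref{Pr} at $r=R/2$. By \eqref{outer}, \eqref{inner} and the convergence to the heteroclinic solution, the right-hand side is $(2\gamma+o(1))/R$. By \eqref{inner}, \eqref{f} and $V'(b_+)=0$, the left-hand side is
\[
-\eps^{-1}V(b_+)+o(1/R)=(2+o(1))\lambda+o(1/R).
\]
Thus $\lambda=(1+o(1))\gamma/R$. As $W''(0)=2$, this gives $2bR=(1+o(1))\gamma\eps$.

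In particular $\eps R^{-1/2}=o(b)$. The exponential term in \eqref{outer} contributes $O(\eps R^2)=o(R^3)$ to the mean values of $v$ and $h$. Since $v$ is bounded and $\vartheta$ in \eqref{inner} is arbitrary, the formulas for $m$ and $H$ follow. For $r\geq2R$ we have $v=(1+o(1))b$, which gives the lower bound for $F$. It also gives $\abs{v}\leq C(\chi_{\{r\leq2R\}}+b)$. The first inequality in \eqref{poho} and \eqref{f} then yield
\[
E\leq6\lambda m+C(R^{5/2}+b)\leq C\lambda m,
\]
which is the upper bound for $F$.
\end{proof}

\begin{cor}\label{cor:branches}
Consider a regular time at which $\eps^{4/5}\leq m\leq\eps^{1/4}$.
\begin{itemize}
\item[$(\mathrm{i})$] If the tumor is not dispersed, then $m\geq c\eps^{3/4}$ and $H\geq(1-o(1))H_0(m)$.
\item[$(\mathrm{ii})$] If $m\geq m_*$, then the time is of exactly one of the following two types:
\begin{align*}
\text{condensed:}&\quad F=o(m^2),\quad H=(\tfrac12+o(1))m,\quad E\leq Cm^{2/3};\\
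\text{dilute:}&\quad F\geq(1-o(1))m^2,\quad H\leq(1+o(1))H_0(m).
\end{align*}
\end{itemize}
\end{cor}

\begin{proof}
Suppose first that $v\leq\frac14$ in $\Omega$. Then $Y/(2\eps)\leq\av{\nabla\mu\cdot\nabla v}\leq\sqrt Y$ by \eqref{convex}, so that $Y\leq4\eps^2=o(m^2)$. The tumor is dispersed and $v/m\to1$ in $L^2$. Since $h\leq Cv^2$, it follows that $H/m^2\to\kappa$, and Fatou's lemma gives $F\geq(1-o(1))m^2$. This is the dilute case.

Otherwise \eqref{static} holds. It implies $m^4\geq cb^3R^3\geq c\eps^3$, as well as
\[
\Big(\frac{\gamma\eps}{2m}\Big)^3\leq(1+o(1))R^3,\qquad m^2\leq(1+o(1))b^2+CmR^3 .
\]
This proves (i). If $m\geq m_*$, then $(b/m)^3(R^3/m)\leq C\ell^{-4/5}$. In the case $b\leq R^3$ we get $b=o(m)$, and the time is condensed. In the case $b>R^3$ we get $R^3=o(m)$ and $b=(1+o(1))m$, and the time is dilute.
\end{proof}

\subsection{Consequences for the evolution}
We first show that irregular times are rare. Let $\NN:=\{t:D(t)>1,\ m(t)\leq m^*\}$.

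\begin{lemma}\label{lem:rare}
On every time interval $I$ on which $m\geq\eps^{4/5}$, it holds that
\[
\abs{\NN\cap I}\leq C\eps^{1/10}\Big(1+\int_{I\cap\{m\leq2m^*\}}\frac Hm\dd t\Big)\leq C\eps^{1/10}(1+\abs{I}).
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the piecewise linear function equal to $1$ below $m^*$ and to $0$ above $2m^*$. Note that $(m^*)^2/\eps=\eps^{1/10}$. Where $m\leq2m^*$, \eqref{energy} and \eqref{bound} give $E\leq C\eps^{1/10}$ and
\[
(\psi(m)E)'+\tfrac12\psi(m)D\leq C\Big(\abs{\lambda}+1+\frac E{m^*}\Big)H\leq C\frac{m^*}{\eps}H\leq C\eps^{1/10}\frac Hm .
\]
Elsewhere the left-hand side vanishes. We integrate over $I$, and use $H\leq Cm$ for the last inequality of the lemma.
\end{proof}

Let $t_d$ be the infimum of the times at which the tumor is dispersed, with $t_d:=T$ if there is none.

\begin{lemma}\label{lem:positive}
It holds that $m\geq\eps^{4/5}$ on $[0,t_d]$. Moreover, there are $\beta,c_0>0$ such that on $[0,T]$,
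\[
m>0,\qquad H\leq Cm,\qquad\omega\leq Cm^\beta,\qquad\text{and}\quad H\geq cm^2\ \text{ if }m\leq c_0 .
\]
\end{lemma}

\begin{proof}
Suppose that $m$ passes from $2\eps^{4/5}$ to $\eps^{4/5}$ before $t_d$. By \eqref{mass} and \eqref{bound}, this takes a time at least $c$. By Lemma \ref{lem:rare} the passage contains a regular time, contradicting Corollary \ref{cor:branches}(i). Together with Lemmas \ref{lem:bound} and \ref{lem:disp}, this shows that $m>0$ and $H\leq Cm$ at all times, and that $F\leq Cm^2$ if $m\leq1$. The lower bound for $H$ now follows from $m\leq C(\sqrt H+F)$.

We have $\abs{(\log m)'}\leq C_0$ for some constant $C_0$. Thus $H(t-s)\leq Cm(t)e^{C_0s}$ and $e^{-C_0t}\leq m(t)/m_{\rm in}$. Choose $p\geq2$ with $C_0/p\leq\BB/2$. Duhamel's formula for \eqref{deficit} and the $L^p$--$L^\infty$ estimate for the Neumann heat semigroup give
\[
\norm{\sigma_S-\sigma(t)}_{L^\infty}\leq e^{-\BB t}+C\int_0^te^{-\BB s}\big(1+s^{-3/(2p)}\big)H(t-s)^{1/p}\dd s\leq Cm(t)^{1/p}.\qedhere
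\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steady}]
Positivity of $m$ has just been shown. If $\lim u\geq g/(4\alpha)$, the second term of \eqref{cost} gives the claim. Otherwise $\alpha u\leq g/2$ for large $t$. By \eqref{mass} and Lemma \ref{lem:positive} there is $c_1>0$ such that, for these $t$, $m'\geq cm^2$ whenever $m\leq c_1$. Hence eventually $\norm{v}\geq m\geq c_1$, and the first term of \eqref{cost} gives the claim.
\end{proof}

The next lemma expresses the hysteresis: a condensed tumor stays condensed as long as its burden remains between the two thresholds.

\begin{lemma}\label{lem:hyst}
Let $m_*\leq m\leq m^*$ on $[t_0,t_1]$ and $F(t_0)\leq\frac14m(t_0)^2$. Then all regular times in $[t_0,t_1]$ are condensed. Furthermore, $F=o(m^2)$ everywhere on $[t_0+1,t_1]$, and almost everywhere on this interval,
\begin{equation}\label{exprate}
(\log m)'=\tfrac12(g-\alpha u)+o(1).
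\end{equation}
\end{lemma}

\begin{proof}
The quotient $Q:=F/m^2$ satisfies $Q'\leq C$ by \eqref{mass}, \eqref{energy} and \eqref{bound}. If $Q$ reached $\frac12$, there would be an interval of length at least $c$ on which $\frac14\leq Q\leq\frac12$. By Lemma \ref{lem:rare} it would contain a regular time, which Corollary \ref{cor:branches}(ii) excludes. So $Q<\frac12$, and all regular times are condensed. Each $t\geq t_0+1$ is preceded by a regular time at distance at most $C\eps^{1/10}$, whence $Q(t)=o(1)$. Finally, \eqref{exprate} follows from \eqref{means}, \eqref{mass} and Lemma \ref{lem:positive}.
\end{proof}

To measure the time spent in dilute states we use the increasing function
\begin{equation}\label{clock}
\Theta(m):=\int_0^m\frac{\dd s}{gH_0(s)},\qquad\frac{\mathrm d}{\mathrm dt}\Theta(m)=\Big(1-\frac{\alpha u+\omega}{g}\Big)\frac{H}{H_0(m)} .
\end{equation}
Substituting $s=\kappa^{-1/5}(\gamma\eps/2)^{3/5}y$ and using $\int_0^\infty y^3(1+y^5)^{-1}\dd y=\pi/(5\sin(\pi/5))$, we find $\Theta(\infty)=L_\eps$ and
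\begin{equation}\label{clock:prop}
\Theta(m)=\begin{cases}o(L_\eps)&\text{if }m\,\eps^{-3/5}\to0,\\(1-o(1))L_\eps&\text{if }m\,\eps^{-3/5}\to\infty,\end{cases}
\qquad\abs{\frac{\mathrm d}{\mathrm dt}\Theta(m)}\leq\frac{Cm}{H_0(m)}\leq CL_\eps .
\end{equation}

\section{Construction of a periodic dose}\label{sec:upper}
In this section and the next, $\eta\in(0,\frac1{100})$ is fixed. Constants $c,C$ do not depend on $\eta$, but the terms $o(1)$ and the required smallness of $\eps$ may. Set
\[
M_-:=\eps^{3/5-\eta},\qquad M_+:=\eps^{3/5-3\eta}\ll m^*,\qquad\tau:=\frac{(\frac3{10}+4\eta)\ell}{\alpha u_*-g},\qquad L:=(1-\eta)L_\eps .
\]

\subsection{Admissibility and the initial treatment}
There is $\delta_1>0$, depending only on $\rho$, such that for radial $v$,
\begin{equation}\label{small}
E\leq\delta_1\text{ and }\norm{v}^2\leq\delta_1\quad\Longrightarrow\quad\abs{v}\leq\tfrac18\text{ on }[\rho,1].
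\end{equation}
Indeed, $\abs{v}\leq C\norm{v}$ at some point of $[\rho,1]$, and the oscillation of $\int_0^v\sqrt{2W}$ on $[\rho,1]$ is at most $E/(3\rho^2)$.

By \eqref{bound} and Lemma \ref{lem:positive}, the hypotheses of \eqref{small} hold for an admissible dose whenever $m\leq m^*$. Since $\varphi$ is continuous, we obtain the following \emph{continuation principle}: if a dose is admissible on $[0,t_0]$ and $m\leq m^*$ on $[t_0,t_1]$, then it is admissible on $[0,t_1]$.

\begin{lemma}\label{lem:initial}
Let $\delta$ in $(\mathrm{A3})$ be sufficiently small. Under the constant dose $u_*$, the burden $m$ decreases strictly and reaches $M_-$ at a time $t_0\leq C\ell$. On $[0,t_0]$ the dose is admissible and $F=o(m^2)$.
\end{lemma}

\begin{proof}
By \eqref{means} there is $c_2>0$ such that $F\leq c_2m^2$ implies $m/3\leq H\leq m$. Let $[0,t_0]$ be the maximal interval on which the dose is admissible, $F\leq c_2m^2$ and $m\geq M_-$. It is nontrivial by (A3) and \eqref{small}. On this interval $-Cm\leq m'\leq-cm$, and so $t_0\leq C\ell$. By \eqref{poho} we have $-\lambda m\leq C\sqrt{mD}$, and therefore $\lambda m'\leq C\sqrt{mD}$. Inserting this into \eqref{energy} gives
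\begin{equation}\label{lyap}
(E+C_1m)'+\tfrac14D\leq0,
\end{equation}
with $C_1$ depending only on the data in (A1) and (A2). Thus $E+\norm{v}^2\leq C\delta$. We fix $\delta$ so small that \eqref{small} applies on $[0,t_0]$.

As long as $m\geq\eps^{9/20}$, we have $F\leq C\eps=o(m^2)$. The passage from $m=\eps^{2/5}$ to $m=\eps^{9/20}$ takes a time at least $c\ell$, so by \eqref{lyap} it contains a regular time. This time is condensed, and there $E+C_1m\leq Cm^{2/3}\leq C\eps^{4/15}$. From then on \eqref{lyap} gives $F\leq C\eps^{19/15}=o(M_-^2)$. Hence $F=o(m^2)$ on $[0,t_0]$, and by maximality $m(t_0)=M_-$.
\end{proof}

\subsection{One cycle}
We say that a dose is \emph{ready} at time $t_0$ if it is admissible on $[0,t_0]$ and
\[
M_-\leq m(t_0)\leq M_+,\qquad F(t_0)\leq\tfrac14m(t_0)^2 .
\]

\begin{lemma}\label{lem:cycle}
Let a dose be ready at $t_0$. Set $t_1:=t_0+\tau$ and $t_2:=t_1+L$, continue the dose by $u_*$ on $(t_0,t_1)$ and by $0$ on $(t_1,t_2)$, and let $\Phi:=\max_{[t_1,t_2]}m$.
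\begin{itemize}
\item[$(\mathrm{a})$] If $m(t_0)=M_+$, then $\Phi>M_+$.
\item[$(\mathrm{b})$] If $m(t_0)=M_-$, then $\Phi<M_-$.
\item[$(\mathrm{c})$] If $M_-\leq\Phi\leq M_+$, then $m(t_2)=\Phi$, the dose is ready at $t_2$, and $\int_{t_0}^{t_2}\norm{v}^2\dd t=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
On $(t_0,t_1)$ we have $m'\leq-cH$. By the continuation principle, the dose is admissible up to $t_1$, and beyond $t_1$ as long as $m\leq m^*$. During the latter period $m'\geq gH/2>0$ by Lemma \ref{lem:positive}. Lemma \ref{lem:hyst} applies from $t_0$ until $m$ leaves $[m_*,m^*]$.

(a) By \eqref{exprate}, $m$ stays above $m_*$ during the treatment, and $m(t_1)=\eps^{3/4-\eta+o(1)}$. It then grows at the exponential rate $g/2+o(1)$, and exceeds $M_+$ within a time $C\ell\ll L$.

(b) By \eqref{exprate}, $m$ reaches $m_*$ at a time $t'$ with $t_1-t'\geq c\eta\ell$. Suppose that the tumor is not dispersed at $t_1$. By Lemma \ref{lem:disp} it is not dispersed earlier either, so that $m\geq\eps^{4/5}$ on $[t',t_1]$. By Corollary \ref{cor:branches}(i),
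\[
(m^4)'\leq-cm^3H\leq-c\eps^3
\]
at the regular times in $[t',t_1]$, and by Lemma \ref{lem:rare} these fill at least half of the interval. As $m'\leq0$ at the other times, we obtain $\eps^3\ell^{4/5}=m_*^4\geq c\eta\eps^3\ell$, which is false for small $\eps$. So the tumor is dispersed at $t_1$, and $m'\leq Cm^2$ afterwards. Since $Lm_*\to0$, this gives $\Phi\leq2m_*<M_-$.

(c) The dose is admissible up to $t_2$, and $m$ increases on $[t_1,t_2]$, so $m(t_2)=\Phi$. As $m$ is monotone in each of the two phases and $\abs{m'}\geq cH$, we have $\int_{t_0}^{t_2}H\dd t\leq CM_+$. By \eqref{pointwise} and \eqref{bound},
\[
\int_{t_0}^{t_2}\norm{v}^2\dd t\leq C\int_{t_0}^{t_2}(H+F)\dd t\leq C(M_++M_+^2L_\eps)=o(1).
\]

It remains to show that $F(t_2)\leq\frac14m(t_2)^2$. If $m(t_1)\geq m_*$, this is Lemma \ref{lem:hyst}. Otherwise $m(t')=m_*$ for some $t'\in(t_1,t_2-1)$, because $m(t_2-1)\geq cM_-$. By Lemma \ref{lem:hyst} it suffices to find a condensed time in $I:=[t',t_2-1]$. Suppose that there is none. Then \eqref{clock} gives $\frac{\mathrm d}{\mathrm dt}\Theta(m)\leq1+o(1)$ at the regular times in $I$. Moreover $\int_IH/m\leq C\int_I(\log m)'\leq C\ell$, so that $\abs{\NN\cap I}=o(1)$ by Lemma \ref{lem:rare}. With \eqref{clock:prop} we arrive at
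\[
(1-o(1))L_\eps\leq\Theta(m(t_2-1))-\Theta(m_*)\leq(1+o(1))L+CL_\eps\abs{\NN\cap I}=(1-\eta+o(1))L_\eps,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:periodic}}
For $\theta>0$ let $u^\theta$ be the dose described in the theorem, with the present values of $\tau$ and $L$. Let $m^\theta$ be its burden and $T_k(\theta):=\theta+k(\tau+L)$. We construct nonempty compact intervals $\Lambda_0\supset\Lambda_1\supset\dots$ such that $u^\theta$ is ready at $T_k(\theta)$ for all $\theta\in\Lambda_k$, and $\theta\mapsto m^\theta(T_k(\theta))$ maps $\Lambda_k$ onto $[M_-,M_+]$.

Lemma \ref{lem:initial} provides $\Lambda_0\subset(0,C\ell]$. Given $\Lambda_k$, let $\Phi(\theta)$ be the maximum of $m^\theta$ over $[T_k(\theta)+\tau,T_{k+1}(\theta)]$. The state depends continuously on the dose, whether or not the dose is admissible, so $\Phi$ is continuous. By Lemma \ref{lem:cycle}(a) and (b), it takes on $\Lambda_k$ a value above $M_+$ and a value below $M_-$. Hence it maps some compact subinterval $\Lambda_{k+1}$ exactly onto $[M_-,M_+]$. By Lemma \ref{lem:cycle}(c), this interval has the required properties.

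Take $\theta\in\bigcap_k\Lambda_k$. Then $u^\theta$ is admissible on $[0,\infty)$, and Lemma \ref{lem:cycle}(c) applies to every cycle. For $T\geq1/\eps$ we have $T/L_\eps\geq c\eps^{-2/5}$, and so
\[
J_T(u^\theta)\leq C\ell+\Big(\frac TL+1\Big)\Big(\frac{\beta_u\abs{\Omega}}2u_*^2\tau+o(1)\Big)\leq(1+C\eta)\VV_\eps T .
\]
The required smallness of $\eps$ depends on $\eta$ but not on $T$. We conclude by letting $\eta=\eta(\eps)$ tend to zero sufficiently slowly.\qed

\section{The minimal cost and the structure of minimizers}\label{sec:lower}
By Theorem \ref{thm:periodic} admissible doses exist. A minimizing sequence has a weakly* convergent subsequence, and by the bounds quoted in Section \ref{sec:main} the corresponding functions $\varphi$ converge uniformly. Thus \eqref{confined} is preserved, and the limit is a minimizer by lower semicontinuity, as in \cite[Section 4]{GLR}.

For the rest of the paper let $T\geq1/\eps$, and let $u$ be admissible with $J_T(u)\leq2\VV_\eps T$. Set $n:=T/L_\eps\to\infty$ and $U:=\int_0^Tu^2\dd t$. Then
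\begin{equation}\label{cheap}
U+\int_0^Tm^2\dd t\leq C\ell n\leq C\ell\eps^{3/5}T .
\end{equation}
We write $\NN_d:=\NN\cap[0,t_d]$ and $\overline m:=\eps^{3/5+\eta}$, so that $m_*\ll\overline m\ll m^*$.

\subsection{The tumor is dilute most of the time}

\begin{lemma}\label{lem:most}
Let $G$ be the set of dilute times $t<t_d$ at which $\overline m<m<m^*$. Then
\begin{equation}\label{most}
\int_{\{m<\eps^{1/4}\}}\frac Hm\dd t\leq C\ell n,\qquad\abs{\NN_d}=o(n),\qquad\abs{G}=T-o(T).
\end{equation}
\end{lemma}

\begin{proof}
\emph{First estimate.} Where $m<\eps^{1/4}$ we have $\omega\leq g/2$ and $H/m\leq C$. As $\alpha u\leq g/4+Cu^2$, \eqref{mass} gives $(\log m)'\geq\frac g4H/m-Cu^2$ there. The function $\log\min\{m,\eps^{1/4}\}$ starts at its largest possible value, so the integral of its derivative over $[0,T]$ is nonpositive. This proves the first bound. Lemma \ref{lem:rare} then gives $\abs{\NN_d}\leq C\eps^{1/10}\ell n=o(n)$.

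\emph{Second estimate.} On $(t_d,T)$, Lemmas \ref{lem:disp} and \ref{lem:positive} show that $-(1/m)'=(g-\alpha u-\omega)H/m^2$ is always at least $-C$, and is at least $c$ if $u$ and $m$ lie below a small constant. Hence $-(1/m)'\geq c-C(u^2+m^2)$, and by \eqref{cheap},
\[
c(T-t_d)\leq\frac1{m(t_d)}+C\ell n\leq\eps^{-4/5}+C\ell n=o(T).
\]

\emph{Third estimate.} By \eqref{cheap}, the set $\{m\geq\eps^{1/4}\}$ has measure at most $C\ell\eps^{1/10}T=o(T)$. Now let $t<t_d$ be a time outside $G\cup\NN_d$ at which $m<\eps^{1/4}$. There are three cases.
\begin{itemize}
\item If $m\geq m^*$, then $H/m\geq cm^*$ by Lemma \ref{lem:positive}.
\item If $m\leq\overline m$, then $H/m\geq c\eps^3\overline m^{-4}=c\eps^{3/5-4\eta}$ by Corollary \ref{cor:branches}(i).
\item If $\overline m<m<m^*$, then $t$ is condensed and $H/m\geq\frac13$.
\end{itemize}
In each case $H/m\geq c\eps^{3/5-\eta}$. By the first estimate, these times have measure at most $C\eps^{\eta-3/5}\ell n\leq C\eps^\eta\ell T=o(T)$.
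\end{proof}

\subsection{The number of cycles}
We divide $[0,t_d]$ according to the crossings of $[m_*,\overline m]$. Let $a_1:=0$, let $e_j$ be the first time after $a_j$ at which $m=m_*$, and let $a_{j+1}$ be the first time after $e_j$ at which $m=\overline m$. Let $N$ be the number of times $e_j$ in $[0,t_d]$, which is finite by continuity. Put $K_j:=[a_j,e_j]$ for $j\leq N$, and $K_{N+1}:=[a_{N+1},t_d]$, this interval being empty if there is no $a_{N+1}\leq t_d$. Then $m\geq m_*$ on each $K_j$, and the $K_j$ cover $G$.

\begin{lemma}\label{lem:count}
There are $d_j\geq0$ with $\sum_jd_j=o(T)$ such that $\abs{G\cap K_j}\leq L_\eps+d_j$ for $j\leq N+1$. In particular, $N\geq(1-o(1))n$.
\end{lemma}

\begin{proof}
Let $S$ be a connected component of $\{t\in K_j:m<m^*\}$ that meets $G$. Let $t'$ be its left endpoint and $t'':=\sup(G\cap S)$. By Lemma \ref{lem:hyst}, a condensed time in $S$ cannot precede a dilute one. So all regular times in $(t',t'')$ are dilute, and the tumor is not dispersed there. By both parts of Corollary \ref{cor:branches}, $H=(1+o(1))H_0(m)$ at these times. From \eqref{clock} and \eqref{clock:prop} we infer that
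\[
\frac{\mathrm d}{\mathrm dt}\Theta(m)\geq1-o(1)-Cu-CL_\eps\chi_{\NN_d}\quad\text{on }(t',t''),
\]
and hence
\[
\abs{G\cap S}\leq\Theta(m(t''))-\Theta(m(t'))+\int_S\big(o(1)+Cu+CL_\eps\chi_{\NN_d}\big)\dd t .
\]
Unless $S$ contains $a_j$, we have $m(t')=m^*$, and the difference of the values of $\Theta$ is nonpositive. If $S$ contains $a_j$, the difference is at most $L_\eps$. Summing over the components gives the asserted inequality, with
\[
\sum_jd_j\leq o(T)+C\sqrt{TU}+CL_\eps\abs{\NN_d}=o(T)
\]
by \eqref{cheap} and \eqref{most}. Finally, $T-o(T)=\abs{G}\leq(N+1)L_\eps+o(T)$.
\end{proof}

\subsection{The cost of a cycle}
For $j\leq N$ let $s_j$ be the last time before $e_j$ at which $m=\overline m$. Let $t_j$ be the infimum of the condensed times in $[s_j,e_j]$, with $t_j:=e_j$ if there is none. We define
\[
I_j:=[t_j,e_j],\qquad y_j:=\int_{I_j}(\alpha u-g)\dd t,\qquad y_*:=(\alpha u_*-g)\tau_\eps=\tfrac3{10}\ell .
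\]

\begin{lemma}\label{lem:price}
There are $d_j'\geq0$ with $\sum_jd_j'=o(\ell n)$ such that $y_j\geq(1-7\eta)y_*-d_j'$ for $j\leq N$.
\end{lemma}

\begin{proof}
On $[s_j,e_j]$ we have $m_*\leq m\leq\overline m$ and $-(\log m)'=(\alpha u-g+\omega)H/m$. The regular times in $(s_j,t_j)$ are dilute. At these times $H/m\leq C(\overline m+\ell^{-4/5})=o(1)$, and $\alpha u-g+\omega\leq Cu^2$. The regular times in $(t_j,e_j)$ are condensed by Lemma \ref{lem:hyst}, and there $H/m=\frac12+o(1)$. Altogether,
\[
-(\log m)'\leq\tfrac12(\alpha u-g)\chi_{I_j}+o(1)\Big(u^2+\frac Hm\Big)+C\chi_{\NN_d}\quad\text{on }[s_j,e_j].
\]
The integral of the left-hand side is $\log(\overline m/m_*)=(\frac3{20}-\eta-o(1))\ell$. By \eqref{cheap} and \eqref{most}, the integrals of the last two terms, summed over $j$, are $o(\ell n)$.
\end{proof}

Let $k:=u_*^2/(\alpha u_*-g)$. For all $s\in[0,1]$ it holds that
\begin{equation}\label{dose}
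s^2\geq k(\alpha s-g)+(s-u_*)^2 .
\end{equation}
Indeed, the difference of the two sides is $(k\alpha-2u_*)(u_*-s)$. The first factor vanishes if $u_*=2g/\alpha$, and both factors are nonnegative if $u_*=1$. Applying \eqref{dose} on $I=\bigcup_jI_j$, we obtain
\begin{equation}\label{final}
U\geq k\sum_{j=1}^Ny_j+\int_0^T\abs{u-u_*\chi_I}^2\dd t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Theorem \ref{thm:periodic} gives the upper bound, and shows that the results of this section apply to a minimizer. By \eqref{final} and Lemmas \ref{lem:count} and \ref{lem:price},
\[
U\geq(1-8\eta)nky_*=(1-8\eta)u_*^2\tau_\eps T/L_\eps .
\]
Thus $J_T(u)\geq(1-8\eta)\VV_\eps T$ for small $\eps$, and $\eta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cyclic}]
The hypothesis gives $U\leq(1+o(1))nky_*$. Comparing this with \eqref{final} and Lemmas \ref{lem:count} and \ref{lem:price}, we find for small $\eps$ that
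\[
(1-o(1))n\leq N\leq(1+C\eta)n,\qquad\sum_{j=1}^N\abs{y_j-y_*}+\int_0^T\abs{u-u_*\chi_I}^2\dd t\leq C\eta\ell n .
\]
Since $H/m\geq\frac13$ at almost all regular times in $I$, \eqref{most} gives $\abs{I}\leq C\ell n$. By the Cauchy--Schwarz inequality,
\[
(\alpha u_*-g)\sum_{j=1}^N\big|\abs{I_j}-\tau_\eps\big|\leq\sum_{j=1}^N\abs{y_j-y_*}+\alpha\int_I\abs{u-u_*}\dd t\leq C\sqrt\eta\,\ell n .
\]
For the spacing, set $G_j:=\abs{G\cap K_j}$. Then $G_j\leq e_j-e_{j-1}$, and $\sum_{j\leq N}G_j=T-o(T)$ by Lemmas \ref{lem:most} and \ref{lem:count}. As $e_N\leq T$, it follows that $\sum_{j\leq N}\abs{e_j-e_{j-1}-G_j}=o(T)$. Moreover,
\[
\sum_{j=1}^N\abs{G_j-L_\eps}=2\sum_{j=1}^N(G_j-L_\eps)_++NL_\eps-\sum_{j=1}^NG_j\leq C\eta T .
\]
Hence both quantities in the theorem are at most $C\sqrt\eta$ for small $\eps$. Letting $\eta=\eta(\eps)$ tend to zero sufficiently slowly completes the proof.
\end{proof}

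\end{document}
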